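# 1 Semi-Supervised Learning with a Single Clustering

Claude

*Autonomous unpublished manuscript*

Conditional Harmonic Mixing (CHM) propagates labels over graphs that may be directed, contain loops, carry inconsistent conditional probability matrices, and be averaged with one another. Burges and Platt, who introduced it, asked how to build graphs that make the most of this freedom. We show that, up to absolute constants and an exponentially small term, the best graph is a clustering. Given any two-class CHM model, or any other rule whose posteriors are affine in the labels, there is one undirected graph of clusters, fixed before any label is seen, that competes with it on every labeling at once. From $Kt$ times as many labels, it attains at most $K$ times the posterior error, plus $e^{-t}$. The constant $K$ depends neither on the model nor on the number of points. The proof rests on a new decomposition theorem for stochastic matrices, which avoids the logarithmic loss of expander decompositions by using the solution of the Kadison-Singer problem. We also show that thresholded decisions behave differently: there, directed arcs can reduce the number of labels exponentially.

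## 1.1 Introduction

Graph-based semi-supervised learning predicts the class of a point from the states of its neighbours (Zhu et al. [2003]). Conditional Harmonic Mixing (Burges and Platt [2006]) gives the designer of the graph many options. Arcs may be directed, each arc carries its own conditional probability matrix, the graph may be grown outwards from the labeled points, and the posteriors of many graphs may be averaged. Burges and Platt found that accuracy depends strongly on these choices, and they left the construction of good graphs as their main open question.

In this paper we determine what the best graph can achieve. Suppose that each point is labeled with probability $p$, and write $\mathrm{err}_p(\mathcal A,y)$ for the average posterior probability that a method $\mathcal A$ gives to the wrong class when the true labeling is $y$. For every two-class CHM method $\mathcal A$ we find an undirected graph $\mathcal G$, in which data points are joined only to cluster centres, such that

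$$\mathrm{err}_{Ktp}(\mathcal G,y)\le K\,\mathrm{err}_p(\mathcal A,y)+e^{-t}\qquad\text{for all labelings } y \text{ and all } t\ge1 .$$

Nothing is assumed about the geometry of the data or the smoothness of $y$. For a further additive term of order $p$, the graph can be a forest of stars, which amounts to partitioning the data and averaging the labels of selected points in each part. Directed arcs, loops, inconsistent conditionals and model averaging together therefore improve the posteriors by at most constant factors, apart from these additive terms.

### 1.1.1 Clusters: Motivation

Consider a rule in which each node copies the class of a randomly chosen labeled node. Drawing a class from the harmonic solution is such a rule. Let $w(x,z)$ be the probability, over both the labeled set and the choice, that $x$ copies $z$. A node can be copied only if it is labeled, which gives the following

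**Observation:** Every entry of $w$ is at most $p$, and the expected number of wrong copies is $\sum_{x,z}w(x,z)\,\mathbf 1\{y_x\ne y_z\}$.

So the error is a cut function of a graph in which every node spreads its weight over about $1/p$ others, or more. These neighbourhoods can overlap in arbitrary ways. We want to replace them by disjoint clusters of comparable size, without increasing any cut by more than a constant factor.

If $y$ is drawn from a known distribution and only the mean error matters, this is a load-balanced clustering problem of the kind solved by Karger and Minkoff [2000] and Guha et al. [2000]. The difficulty is to serve all $2^N$ labelings of $N$ points with the same clusters, including those on which the given rule makes almost no errors.

### 1.1.2 Related Work

Most theory for graph-based learning bounds the error on a given graph; Oberman [2026] is a recent example. Balcan and Sharma [2021] learn the best graph within a parametric family. Rigollet [2007] and Singh et al. [2008] analyse methods that cluster and then label, under the assumption that the data have clusters. Here the clusters are a conclusion of the theorem.

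Herbster et al. [2008] and Cesa-Bianchi et al. [2013] replace an undirected graph by a path or a random spanning tree, and obtain mistake bounds in terms of the cut size, with logarithmic factors. These bounds do not compare the tree with the harmonic solution on each labeling.

The closest structural results concern cuts. Räcke [2008] approximates all cuts by a distribution over trees, within a factor $O(\log N)$. Expander decompositions (Kannan et al. [2004]) give disjoint clusters of conductance $\Omega(1/\log N)$. In both problems the logarithm is unavoidable. For simple graphs of minimum degree $m$, Kawarabayashi and Thorup [2019] and Ghaffari et al. [2020] contract the graph to about $N/m$ clusters while preserving its nontrivial near-minimum cuts. Our decomposition controls all cuts with no logarithm. This is possible because a cluster need not be well connected through its own edges.

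We use three existing ideas. Dense graphs contain sublinear expanders (Komlós and Szemerédi [1996]). Mild expansion gives small effective resistance, a fact used for clustering by Alev et al. [2018]. Finally, the theorem of Marcus et al. [2015] can be applied repeatedly to sample without logarithmic loss (Harvey and Olver [2014], Nitzan et al. [2016]).

## 1.2 Affine Rules and Cluster Models

Let $V$ be a set of $N$ data nodes, and let $y\in\{\pm1\}^V$ be a labeling. The labeled set $S$ contains each data node independently with probability $p$. We represent a two-class posterior by its mean $v\in[-1,1]$.

A CHM graph may also contain auxiliary nodes, some of which have fixed posteriors. We allow positive weights on the arcs. Every node that is neither labeled nor fixed takes the weighted mean of the predictions that arrive along its incoming arcs. If each such node can be reached from a labeled or fixed node, these linear equations have a unique solution, and it consists of probability vectors (Burges and Platt [2006], Theorem 2, whose proof is unchanged by weights).

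The solution is affine in the labels. Accordingly, we define an *affine rule* $\mathcal A$ to be any family of maps

$$v_x(S,y)=b_x(S)+\sum_{z\in S}c_{xz}(S)\,y_z,\qquad |b_x(S)|+\sum_{z\in S}|c_{xz}(S)|\le1 . \tag{1.1}$$

The constraint says exactly that $v_x\in[-1,1]$ for every $y$. The *posterior error* of the rule is

$$\mathrm{err}_p(\mathcal A,y)=\frac1N\sum_{x\in V}\mathbf E_S\,\frac{1-y_xv_x(S,y)}2 . \tag{1.2}$$

It is at most the expected log loss, and at least half the error rate obtained by thresholding $v$ at zero.

Affine rules include every CHM model with two-class data nodes whose graph, conditionals and fixed nodes do not depend on the label values. The graph may depend on $S$, as it does in the Flood Fill construction of Burges and Platt. Averages of such models are affine rules, and so are nearest neighbour averages and kernel-weighted averages in any metric.

### 1.2.1 The Comparison Theorem

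A *cluster model* is an undirected CHM graph, independent of $S$, in which data nodes are adjacent only to auxiliary nodes called *hubs*. Each hub is either fixed or has one private fixed neighbour. Each edge carries, in both directions, either the unit matrix or the matrix that swaps the two classes. We call the model a *star forest* if each data node has exactly one hub. The conditionals of a star forest are consistent.

**Theorem 1:** There is an absolute constant $K$ with the following property. Let $\mathcal A$ be an affine rule on $N$ data nodes, and let $1/N\le p\le1$. Then there are a cluster model $\mathcal G$ and a star forest $\mathcal F$, depending only on $\mathcal A$ and $p$, such that for every labeling $y$ and every $t\ge1$, with $p'=\min(1,Ktp)$,

$$\mathrm{err}_{p'}(\mathcal G,y)\le K\,\mathrm{err}_p(\mathcal A,y)+e^{-t}, \tag{1.3}$$

$$\mathrm{err}_{p'}(\mathcal F,y)\le K\,\mathrm{err}_p(\mathcal A,y)+e^{-t}+Kp . \tag{1.4}$$

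Section 1.3 constructs the clusters, and Section 1.4 turns them into the two models.

## 1.3 Constructing the Clusters

For a row-stochastic matrix $w$ on a finite set $V$, and for $f:V\to\{0,1\}$, write

$$\mathrm{cut}_w(f)=\sum_{x,z}w(x,z)\,|f(x)-f(z)| .$$

A *clustering* consists of disjoint nonempty sets $B_1,\dots,B_k\subseteq V$ and, for each node $x$, a probability vector $q(x,\cdot)$ on $\{1,\dots,k\}$, with $q(x,j)=1$ whenever $x\in B_j$. Its cost is

$$\mathrm{cost}(f)=\sum_x\sum_jq(x,j)\,\frac1{|B_j|}\sum_{z\in B_j}|f(x)-f(z)| . \tag{1.5}$$

### 1.3.1 A Simple Example

An example explains the form of this definition. Take $r$ groups of $1/p$ nodes, and let each node spread its weight uniformly over its own group. The indicator of a group has cut zero. Every cluster must therefore lie inside one group, so we cannot ask for clusters larger than $1/p$.

Now add one node $o$ which spreads its weight uniformly over all the others. The indicator of a group has cut $1/r$. If $o$ shares a cluster with a member of some group, the indicator of that group has cost at least $1$. So $o$ must stay outside the clusters and divide its attention among them. We will see that this is the only concession needed.

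### 1.3.2 A General Decomposition

We will choose the clusters with the following result.

**Theorem 2** (Marcus et al. [2015] for rank one; Cohen [2016] and Brändén [2018] for any rank): Let $Z_1,\dots,Z_r$ be independent random positive semidefinite matrices, each taking finitely many values, with $\sum_i\mathbf EZ_i=I$ and $\mathbf E\,\mathrm{tr}Z_i\le\epsilon$ for all $i$. Then $\|\sum_iZ_i\|\le(1+\sqrt\epsilon)^2$ with positive probability.

The usual halving argument converts it into a sampling statement.

**Lemma 1:** Let $X_i$ be finitely many positive semidefinite matrices with traces at most $\kappa$, where $\kappa\ge1$. Let $\lambda_i\ge0$ satisfy $\sum_i\lambda_iX_i\preceq I$. Let $0<\delta\le1$, and let $\Lambda$ be the least power of two with $\Lambda\ge900\kappa/\delta^2$. Then some multiset $\mathcal I$ of indices satisfies

$$\Big\|\frac1\Lambda\sum_{i\in\mathcal I}X_i-\sum_i\lambda_iX_i\Big\|\le\delta .$$

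**Proof:** Suppose that $Y_i\succeq0$ have traces at most $\epsilon\le1$ and sum $Y\preceq2I$. Let $Z_i$ be $Y_i\oplus0$ or $0\oplus Y_i$, with equal probabilities. Append deterministic positive semidefinite matrices of trace at most $\epsilon$ whose sum is $(I-Y/2)\oplus(I-Y/2)$. Theorem 2 splits the $Y_i$ into two parts, each with sum at most $Y/2+3\sqrt\epsilon\,I$. The two sums add up to $Y$, so twice either of them is within $6\sqrt\epsilon$ of $Y$.

Start from $\lfloor2^n\lambda_i\rfloor$ copies of $2^{-n}X_i$, with $2^n>\Lambda$ so large that the rounding error is at most $\delta/2$. Repeatedly keep one part and double it, until the common weight is $1/\Lambda$. The errors add up to at most $\sum_{2^j>\Lambda}6\sqrt{\kappa2^{-j}}\le15\sqrt{\kappa/\Lambda}\le\delta/2$. In particular every intermediate sum is at most $2I$, as required. ■

The decomposition is as follows.

**Theorem 3:** There is an absolute constant $K_0$ such that every row-stochastic matrix $w$ with entries at most $p$ has a clustering with $|B_j|\ge1/(K_0p)$ for all $j$ and

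$$\mathrm{cost}(f)\le K_0\,\mathrm{cut}_w(f)\qquad\text{for all }f:V\to\{0,1\}.$$

The longer proofs are written as numbered steps, following Lamport [1995].

**Proof:** Put $\kappa=448^2$ and $\delta=1/32$, and take $\Lambda$ from Lemma 1. We will have $K_0\ge384\Lambda$, so singleton clusters suffice if $p\ge1/(384\Lambda)$.

**1. Assume:** $p<1/(384\Lambda)$. Then $m=\lfloor1/(24p)\rfloor$ satisfies $m\ge1/(48p)$ and $m\ge4\Lambda$.

**2.** There is a symmetric nonnegative matrix $a$, with entries at most $1/(8m)$ and row sums in $[1,2]$, such that $a(A,V\setminus A)\le\mathrm{cut}_w(\mathbf 1_A)$ for all $A\subseteq V$. Here $a(A,A')=\sum_{x\in A,z\in A'}a(x,z)$.

2.1 **Proof:** Let $s_c=\sum_xw(x,c)$. Call $c$ heavy if $s_c\ge1$ and light otherwise. Set

$$a(x,z)=\sum_{c\text{ heavy}}\frac{w(x,c)w(z,c)}{s_c}+w(x,z)\mathbf 1\{z\text{ light}\}+w(z,x)\mathbf 1\{x\text{ light}\}.$$

Each of the three terms is at most $p$, and $3p\le1/(8m)$. Row $x$ sums to $1+s_x\mathbf 1\{x\text{ light}\}$.

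2.2 A light column of $w$ contributes equally to $a(A,V\setminus A)$ and to $\mathrm{cut}_w(\mathbf 1_A)$. Suppose that a heavy column has mass $\alpha$ in $A$ and $\beta$ outside. It contributes $\alpha\beta/(\alpha+\beta)\le\min(\alpha,\beta)$ to the first quantity, and either $\alpha$ or $\beta$ to the second.

**3.** $V$ can be partitioned into *pieces* and a remainder $R$ as follows. Every $A\subseteq R$ has $a(A,A)\le|A|/2$. Every piece $U$ has $|U|\ge2m$, has $a(x,U)\ge1/8$ for all $x\in U$, and satisfies, for $A\subseteq U$,

$$a(A,U\setminus A)\ge\begin{cases}|A|/16,&|A|\le m,\\ m^{1/4}|A|^{3/4}/64,&m\le|A|\le|U|/2.\end{cases} \tag{1.6}$$

3.1 **Proof:** Let $\gamma(s)=\frac12-\frac14\min\{1,(m/s)^{1/4}\}$, a nondecreasing function with values in $[\frac14,\frac12)$. Call a nonempty set $A$ dense if $a(A,A)\ge|A|\gamma(|A|)$. Remove inclusion-minimal dense sets one at a time, until the remainder $R$ contains none. The removed sets are the pieces. Since $a(A,A)\le|A|^2/(8m)$ for every $A$, each piece has at least $2m$ nodes.

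3.2 Let $A$ be a nonempty proper subset of a piece $U$. As $U\setminus A$ is not dense,

$$2a(A,U\setminus A)=a(U,U)-a(U\setminus A,U\setminus A)-a(A,A)\ge|A|\gamma(|U|)-a(A,A).$$

Taking $A=\{x\}$ gives $a(x,U)\ge1/8$. If $|A|\le m$, the right hand side is at least $|A|/4-|A|/8$. If $m\le|A|\le|U|/2$, then since $A$ is not dense it is at least

$$|A|\big(\gamma(2|A|)-\gamma(|A|)\big)=\tfrac14(1-2^{-1/4})\,m^{1/4}|A|^{3/4}\ge m^{1/4}|A|^{3/4}/32 .$$

In steps 4 to 6 we fix a piece $U$. Functions are real valued on $U$, norms use counting measure unless marked otherwise, and

$$\mathcal E(f)=\sum_{\{x,z\}\subseteq U}a(x,z)\big(f(x)-f(z)\big)^2 .$$

**4.** If $\nu,\nu'$ are probability vectors on $U$ with entries at most $1/m$, then for all $f$,

$$(\nu\cdot f-\nu'\cdot f)^2\le\kappa\,\mathcal E(f)/m . \tag{1.7}$$

4.1 **Proof:** We derive a Sobolev inequality from Eq. (1.6) in the standard way. Shift $f$ so that $0$ is a median. By symmetry it suffices to show that $\nu\cdot f_+\le224\sqrt{\mathcal E(f)/m}$. Let $\tau$ be the $m$'th largest value of $f_+$, and write $f_+=g_1+g_2$ with $g_1=\min(f_+,\tau)$. Both parts have energy at most $\mathcal E(f)$. For $h\ge0$ we will use the two facts

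$$\sum_{\{x,z\}}a(x,z)|h(x)-h(z)|=\int_0^\infty a\big(\{h>s\},\{h\le s\}\big)\,ds,$$

$$\sum_{\{x,z\}}a(x,z)\big(h(x)+h(z)\big)^2\le4\|h\|_2^2 .$$

4.2 The support of $g_2$ has fewer than $m$ nodes. The first case of Eq. (1.6) and the Cauchy-Schwarz inequality give

$$\|g_2\|_2^2\le16\sum_{\{x,z\}}a(x,z)\,|g_2(x)^2-g_2(z)^2|\le32\sqrt{\mathcal E(f)}\,\|g_2\|_2 .$$

Since $\|\nu\|_2\le m^{-1/2}$, we obtain $\nu\cdot g_2\le32\sqrt{\mathcal E(f)/m}$.

4.3 For $0\le s<\tau^3$, the set $\{g_1^3>s\}$ has between $m$ and $|U|/2$ nodes. Minkowski's inequality gives $\|g_1\|_4^3=\|g_1^3\|_{4/3}\le\int_0^\infty|\{g_1^3>s\}|^{3/4}ds$. We also have $|\alpha^3-\beta^3|\le\frac32|\alpha-\beta|(\alpha^2+\beta^2)$. The second case of Eq. (1.6) therefore gives

$$m^{1/4}\|g_1\|_4^3\le64\sum_{\{x,z\}}a(x,z)\,|g_1(x)^3-g_1(z)^3|\le192\sqrt{\mathcal E(f)}\,\|g_1\|_4^2 .$$

As $\|g_1\|_4\ge m^{1/4}\tau$, we obtain $\nu\cdot g_1\le\tau\le192\sqrt{\mathcal E(f)/m}$.

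Now put $d(x)=a(x,U)\in[1/8,2]$ and $P(x,z)=a(x,z)/d(x)$ for $x,z\in U$. The rows of $P$ are probability vectors with entries at most $1/m$. For a set $D\subseteq U$ of $m$ nodes, write $\langle f\rangle_D$ for the mean of $f$ over $D$, and define two quadratic forms,

$$T_D(f)=\sum_{z\in D}\big(Pf(z)-\langle Pf\rangle_D\big)^2,\qquad F_D(f)=m\,\langle f\rangle_D^2 .$$

The first will control the variation within a cluster. The second will control both overlap and coverage.

**5.** There is a multiset $\mathcal D$ of $m$-element subsets of $U$ such that, for all $f$,

$$\sum_{D\in\mathcal D}T_D(f)\le4\Lambda\,\mathcal E(f),\qquad\|f-Pf\|_2^2\le16\,\mathcal E(f), \tag{1.8}$$

$$\Lambda\Big(\tfrac1{16}\|f\|_2^2-2\mathcal E(f)\Big)\le\sum_{D\in\mathcal D}F_D(f)\le4\Lambda\|f\|_2^2 . \tag{1.9}$$

5.1 **Proof:** In the inner product weighted by $d$, the operator $P$ is self-adjoint with spectrum in $[-1,1]$, and $\mathcal E(f)=(f,(I-P)f)_d$. Hence

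$$\mathcal E(Pf)\le\mathcal E(f),\qquad\|f-Pf\|_d^2\le2\mathcal E(f),\qquad\|Pf\|_d^2\ge\|f\|_d^2-2\mathcal E(f).$$

The middle inequality gives the second part of Eq. (1.8).

5.2 For each $c\in U$, the vector $mP(c,\cdot)$ lies in $[0,1]^U$ and has integer sum $m$. It is therefore the vector of inclusion probabilities of some distribution $\mu_c$ on $m$-element sets. Let $\lambda_D=\sum_cd(c)\mu_c(D)/m$. The mean minimizes squared deviations, so

$$\sum_D\lambda_DT_D(f)\le\sum_{c,z}a(c,z)\big(Pf(z)-Pf(c)\big)^2=2\mathcal E(Pf)\le2\mathcal E(f).$$

Two applications of Jensen's inequality give

$$\tfrac18\|f\|_2^2-2\mathcal E(f)\le\|Pf\|_d^2\le\sum_D\lambda_DF_D(f)\le\|f\|_d^2\le2\|f\|_2^2 .$$

5.3 By Eq. (1.6), $U$ is connected, so $2\mathcal E$ defines an inner product on functions modulo constants. Write $T_D$ as a matrix in an orthonormal basis of that space. Each of its $m$ terms is a rank one form to which Eq. (1.7) applies, so its trace is at most $\kappa/2$. Write $F_D$ as a matrix in an orthonormal basis for $2\|\cdot\|_2^2$; its trace is $1/2$. The direct sum $X_D$ of these two matrices has trace at most $\kappa$, and $\sum_D\lambda_DX_D\preceq I$ by 5.2.

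5.4 Apply Lemma 1. For the resulting multiset, $\Lambda^{-1}\sum T_D(f)$ and $\Lambda^{-1}\sum F_D(f)$ differ from the weighted sums in 5.2 by at most $\mathcal E(f)/16$ and $\|f\|_2^2/16$ respectively. This proves the remaining inequalities.

**6.** There are pairwise disjoint sets $B_D\subseteq D$, one for each member of $\mathcal D$, of common size $b\ge m/(8\Lambda)$.

6.1 **Proof:** Take any $r$ members of $\mathcal D$, and let $f$ be the indicator of their union. Each of them has $F_D(f)=m$, so by Eq. (1.9) the union has at least $rm/(4\Lambda)$ nodes. Hall's theorem gives disjoint subsets of size $b=\lfloor m/(4\Lambda)\rfloor$.

The sets $B_D$, collected over all pieces, are our clusters. They have at least $1/(384\Lambda p)$ nodes each. From now on, sums over $D$ run over the multisets of all the pieces.

**7.** For every $A\subseteq V$,

$$|A|\le162\,a(A,V\setminus A)+5\sum_D|A\cap D| . \tag{1.10}$$

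7.1 **Proof:** Note that $F_D(\mathbf 1_A)\le|A\cap D|$ and $\Lambda\ge16$. Summing the lower bound of Eq. (1.9) over the pieces gives

$$|A\setminus R|\le32\,a(A,V\setminus A)+\sum_D|A\cap D| .$$

By steps 2 and 3,

$$|A\cap R|\le a(A\cap R,V)\le\tfrac12|A\cap R|+2|A\setminus R|+a(A,V\setminus A).$$

Thus $|A|\le5|A\setminus R|+2a(A,V\setminus A)$, and the claim follows.

**8.** For each $x\in V$ there is a probability distribution $\rho_x$ on the pairs $(z,D)$ with $z\in D$, such that

$$\sum_x\rho_x(z,D)\le5,\qquad\sum_{x,D}\rho_x(z,D)\le325,$$

and, for all $A\subseteq V$,

$$\sum_{x,z,D}\rho_x(z,D)\,|\mathbf 1_A(x)-\mathbf 1_A(z)|\le162\,a(A,V\setminus A).$$

8.1 **Proof:** Form a network in which every node supplies one unit and each edge $\{x,z\}$ has capacity $162\,a(x,z)$. For each pair $(z,D)$ with $z\in D$, add an arc of capacity $5$ from $z$ to a sink. By Eq. (1.10) and the max-flow min-cut theorem, all the supply can be routed. Decompose an acyclic such flow into paths, and let $\rho_x(z,D)$ be the amount that starts at $x$ and leaves through the arc $(z,D)$.

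8.2 The first bound is the arc capacity. The second holds because at most $1+2\cdot162$ units can start at or enter $z$. The third holds because a path with just one end in $A$ crosses the boundary of $A$.

**9.** Let a node in $B_D$ use its own cluster, and for every other node set $q(x,D)=\sum_z\rho_x(z,D)$. This clustering satisfies the theorem.

9.1 **Proof:** Let $f=\mathbf 1_A$. On each piece put $g=Pf$ and $h=f-g$. For $z,z'\in D$, since $f$ takes the values $0$ and $1$,

$$|f(z)-f(z')|=\big(f(z)-f(z')\big)^2\le4\Big[h(z)^2+\big(g(z)-\langle g\rangle_D\big)^2+\big(g(z')-\langle g\rangle_D\big)^2+h(z')^2\Big]. \tag{1.11}$$

For a node $x$ outside the clusters, draw $(z,D)$ from $\rho_x$ and $z'$ uniformly from $B_D$. Bound $|f(x)-f(z')|$ by $|f(x)-f(z)|$ plus Eq. (1.11). For $x\in B_D$, use Eq. (1.11) with $z=x$.

9.2 We count the total weight of each term $h(u)^2$ or $(g(u)-\langle g\rangle_D)^2$ inside the brackets. By step 8, the nodes outside the clusters give it weight at most $325$ with $u$ in the role of $z$. They give it weight at most $5m/b\le40\Lambda$ with $u$ in the role of $z'$, since the clusters are disjoint. The nodes inside the clusters add at most $2$.

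9.3 The energies of $f$ on the pieces sum to at most $a(A,V\setminus A)$. Step 8 and Eq. (1.8) now give

$$\mathrm{cost}(f)\le\big[162+4(327+40\Lambda)(16+4\Lambda)\big]\,a(A,V\setminus A).$$

Take $K_0$ to be the constant in brackets and apply step 2. ■

Three features of the argument deserve comment.

1. Smoothing $f$ by $P$ is what makes the traces in step 5.3 bounded. Without it, the trace could be of order $m$. The rough part $f-Pf$ needs no sampling argument, because the clusters are disjoint.

2. The polynomial expansion in Eq. (1.6) is weak enough to be obtained at a constant loss of density, and strong enough to give Eq. (1.7). Together with Theorem 2, this is why $N$ never enters the constants.

3. The theorem holds for any number of classes, since $\mathbf 1\{y_x\ne y_z\}$ is half the sum, over classes, of the absolute differences of their indicators.

## 1.4 Restoring the Conditionals

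A two-class conditional can copy a label, reverse it, or ignore it. We handle reversal by doubling the nodes, and the last case by adding nodes of known class.

**Proof of Theorem 1:** Take $K=64K_0$. If $p'=1$, all data nodes are labeled and any cluster model has error zero.

**1. Assume:** $Ktp<1$. In particular $Kp<1$ and $t\le N$. The construction below does not depend on $t$.

**2.** Let $\Gamma$ be a set of $\lceil1/p\rceil$ new nodes, with $y_z=1$ for $z\in\Gamma$. Let $\tilde V=(V\cup\Gamma)\times\{\pm1\}$ and $\tilde y(x,\sigma)=\sigma y_x$. There is a row-stochastic matrix $w$ on $\tilde V$, with entries at most $p$, such that for every $y$ the indicator $f$ of $\{\tilde y=1\}$ has

$$\mathrm{cut}_w(f)=2N\,\mathrm{err}_p(\mathcal A,y).$$

2.1 **Proof:** Put $c_{xz}(S)=0$ for $z\notin S$. Let $r_x=1-\sum_z\mathbf E|c_{xz}|$, so that $r_x\ge|\mathbf Eb_x|$ by Eq. (1.1). For $x\in V$ and signs $\sigma,\tau$, define

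$$w\big((x,\sigma),(z,\sigma\tau)\big)=\begin{cases}\mathbf E(\tau c_{xz})_+,&z\in V,\\ (r_x+\tau\,\mathbf Eb_x)/(2|\Gamma|),&z\in\Gamma.\end{cases}$$

For $x\in\Gamma$, let row $(x,\sigma)$ be uniform on $\Gamma\times\{\sigma\}$. All rows sum to one, and all entries are at most $p$. For $x\in V$, the mean of $\tilde y$ under row $(x,\sigma)$ is $\sigma\,\mathbf Ev_x$, so this row contributes $(1-y_x\mathbf Ev_x)/2$ to the cut. The other rows contribute zero.

**3.** Let $B_1,\dots,B_k$ and $q$ be the clustering of $\tilde V$ given by Theorem 3. There are *cores* $C_j\subseteq B_j$ with $|C_j|\ge|B_j|/8$, each lying entirely over $\Gamma$ or entirely over $V$, such that each data node has at most one of its two copies in a core.

3.1 **Proof:** If at least half of $B_j$ lies over $\Gamma$, take that part. Any collection of the other clusters involves at least $\sum_j|B_j|/4$ distinct data nodes. Hall's theorem gives each of them $\lfloor|B_j|/4\rfloor$ data nodes of its own. This is enough, since $|B_j|\ge64$.

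Let $\bar v_j$ be the mean of $\tilde y$ on $C_j$. For $x\in V$, let $\tilde x$ be its copy in a core if there is one, and $(x,+1)$ otherwise. The model $\mathcal G$ has one hub for each cluster, and is built as follows.

- If $C_j$ lies over $\Gamma$, hub $j$ is fixed at $\bar v_j$, which does not depend on $y$. Otherwise it is joined, with weight $1$ and the unit matrix, to a node fixed at $0$.
- A data node with $\tilde x\in C_j$ is joined to hub $j$ with weight $M=2(N+1)e^N$. The edge carries the unit or the swap matrix, according to the sign of $\tilde x$.
- Any other data node is joined to each hub $j$ with weight $q(\tilde x,j)$ and the unit matrix.

**4.** We have

$$\mathrm{err}_{p'}(\mathcal G,y)\le\frac1N\sum_{x\in V}\sum_jq(\tilde x,j)\,\frac{1-\tilde y(\tilde x)\bar v_j}2+e^{-t}. \tag{1.12}$$

The same bound holds if the vectors $q(\tilde x,\cdot)$ of the nodes outside the cores are replaced, in the model and in the bound, by any other probability vectors.

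4.1 **Proof:** Let $v_j$ be the value of hub $j$. Whether or not $x$ is labeled, its error is at most $\sum_jq(\tilde x,j)(1-\tilde y(\tilde x)v_j)/2$.

4.2 Consider a hub that is not fixed. Its unlabeled core nodes return its own value to it, and its edges that do not lead to the core have total weight at most $N+1$. So if the core contains a labeled node, $v_j$ is within $2(N+1)/M\le e^{-t}$ of the mean of $\tilde y$ over the labeled part of the core. Conditional on this event, that mean has expectation $\bar v_j$. The event fails with probability at most $e^{-p'|C_j|}\le e^{-8t}\le e^{-t}/2$. Each of these two effects adds at most $e^{-t}/2$ to the error.

**5.** Eq. (1.3) holds.

5.1 **Proof:** The quantity $(1-\tilde y(\tilde x)\bar v_j)/2$ is the fraction of $C_j$ that disagrees with $\tilde x$. It is at most $8$ times the corresponding fraction of $B_j$. The double sum in Eq. (1.12) is therefore at most $8\,\mathrm{cost}(f)\le16K_0N\,\mathrm{err}_p(\mathcal A,y)$.

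**6.** One can choose a single hub $j(x)$ in the support of each $q(\tilde x,\cdot)$ so that, for all $\eta\in\{\pm1\}^V$ and $u\in[-1,1]^k$,

$$\sum_x\frac{1-\eta_xu_{j(x)}}2\le4\sum_{x,j}q(\tilde x,j)\,\frac{1-\eta_xu_j}2+k+1 . \tag{1.13}$$

6.1 **Proof:** Both sides are affine in $u$, so it suffices to treat $u\in\{\pm1\}^k$. Draw the $j(x)$ independently from $q(\tilde x,\cdot)$. For fixed $u$, let $\phi_x$ be a most likely value of $u_{j(x)}$, and let $\theta_x\le1/2$ be the probability of the other value. The count $Z=\sum_x\mathbf 1\{u_{j(x)}\ne\phi_x\}$ has $\mathbf E2^Z\le e^{\sum\theta_x}$. It therefore exceeds $2\sum_x\theta_x+k+1$ with probability at most $2^{-k-1}$. Fix a draw in which this happens for none of the $2^k$ vectors $u$.

6.2 Let $\pi_x=\sum_jq(\tilde x,j)\mathbf 1\{u_j\ne\eta_x\}$. Then $\theta_x\le\pi_x$ and $\mathbf 1\{\eta_x\ne\phi_x\}\le2\pi_x$. The left hand side of Eq. (1.13) is at most $Z+\sum_x\mathbf 1\{\eta_x\ne\phi_x\}$, which proves the claim.

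**7.** Eq. (1.4) holds for the star forest $\mathcal F$ defined by these choices.

7.1 **Proof:** Apply step 4 to $\mathcal F$, and then Eq. (1.13) with $\eta_x=\tilde y(\tilde x)$ and $u=\bar v$. By 5.1 the main term is at most $64K_0\,\mathrm{err}_p(\mathcal A,y)$. The clusters are disjoint and $|\tilde V|\le4N$, so $k+1\le4K_0pN+1\le KpN$. ■

The proof has two further consequences.

1. For CHM with unit conditionals, Eq. (1.3) holds for any number of classes, with the same $K$. One omits the signs, uses one set $\Gamma$ for each class, and replaces $\bar v_j$ by the class frequencies in $C_j$.

2. Every $m$-regular simple graph on $N$ vertices has a partition into parts of size $\Omega(m)$ such that every vertex set with $e$ boundary edges differs from a union of parts in $O((e+N)/m)$ vertices. To see this, apply Theorem 3 to the random walk matrix, and round as in step 6, with $u_j$ the majority value on $B_j$.

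## 1.5 The Best Graph for Given Prior Knowledge

Suppose that our knowledge of a task, together with the unlabeled data, confines the true labeling to a family $H\subseteq\{\pm1\}^V$. We can now say how well the best graph does on $H$.

Adjoin a symbol $*$ with $y_*=1$. For a distribution $\pi$ on $H$, let $d_\pi(x,z)=(1-|\mathbf E_\pi y_xy_z|)/2$, and define

$$\Phi_p(H)=\max_\p\frac1N\sum_{x\in V}\mathbf E_S\min_{z\in S\cup\{*\}}d_\pi(x,z).$$

Here the maximum is over all distributions $\pi$ on $H$. Thus $\Phi_p(H)$ is the mean distance to the nearest label under the least favourable prior.

**Corollary 1:** Let $1/N\le p\le1$. Every affine rule has $\mathrm{err}_p\ge\Phi_p(H)$ on some $y\in H$. There is a cluster model with $\mathrm{err}_{p'}\le K\Phi_p(H)+e^{-t}$ on every $y\in H$ and for every $t\ge1$, where $p'=\min(1,Ktp)$.

**Proof:** Fix $\pi$, $S$ and $x$. Under the constraint in Eq. (1.1), the largest value of $\mathbf E_\pi y_xv_x$ is $\max_{z\in S\cup\{*\}}|\mathbf E_\pi y_xy_z|$. Hence $\Phi_p(H)=\max_\pi\min_{\mathcal A}\mathbf E_\pi\mathrm{err}_p(\mathcal A,y)$. The affine rules form a compact convex set on which the error is affine. By the minimax theorem, $\Phi_p(H)=\min_{\mathcal A}\max_{y\in H}\mathrm{err}_p(\mathcal A,y)$. Apply Theorem 1 to a minimizer. ■

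Nadler et al. [2009] showed that harmonic solutions on the usual geometric graphs degenerate when unlabeled points greatly outnumber labeled ones. Theorem 1 shows that this is never forced by the data. In any metric space, and for any $N$, some fixed undirected graph matches the nearest neighbour rule on all labelings, in the sense of Eq. (1.3).

## 1.6 Thresholded Decisions

A posterior can be very close to $1/2$ and still lie on the correct side of it. Theorem 1 does not cover methods that work in this way, and we now show that directed arcs can matter a great deal for them.

The *decision error* of a method is the expected number of unlabeled data nodes that it misclassifies, divided by $N$. Call a method *reciprocal* if for every $T\subseteq V$ there are a symmetric matrix $J$ and a vector $b$ with the following property: for each $x\in T$, when the labeled set is $T\setminus\{x\}$, the method predicts $+1$ at $x$ exactly when

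$$b_x+\sum_{z\in T\setminus\{x\}}J_{xz}\mathbf 1\{y_z=1\}>0 . \tag{1.14}$$

Thresholding the conditional mean of a nondegenerate Gaussian field is reciprocal, since we can take $J$ proportional to the inverse covariance on $T$. This covers kernel ridge regression with any kernel. Undirected graphs with unit and swap conditionals are reciprocal too, because eliminating the nodes outside $T$ preserves the symmetry of the linear system. The thresholds may be arbitrary, provided that they do not depend on the label values.

**Theorem 4:** For all large $n$, with $\epsilon=2^{-11n}$, there are a set $V$ and a family $H$ of labelings with the following properties. Write $l=pN$ for the expected number of labels. A directed CHM graph with unit conditionals, thresholded at zero, has decision error at most $\epsilon$ on every $y\in H$ with $l=O(\log^4(1/\epsilon))$. Whenever $0<l\le\epsilon^{-1/11}$, every reciprocal method has decision error greater than $\epsilon$ on some $y\in H$.

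**Proof:** The data nodes are the triples $x=(r,i,s)$, where $r\in\mathbb Z_3$, $i\in[3n]=\{1,\dots,3n\}$, and $s$ is a subset of $[3n]$ of size $2n$. The nodes with given $(r,i)$ form a *group*. Its size is $G=\binom{3n}{n}$, which is at least $6^n$ for large $n$. A member of $H$ is specified by three sets $u_0,u_1,u_2\subseteq[3n]$ of size at most $2n+1$, through

$$y_{(r,i,s)}=+1\quad\Longleftrightarrow\quad i\in u_r\ \text{ or }\ s\subseteq u_{r+1}.$$

Thus $|H|\le2^{9n}$.

**1.** A directed graph succeeds with $l=Cn^4$, for a large absolute constant $C$.

1.1 **Proof:** Put $\sigma_{r,i}=1$ if $i\in u_r$, and $\sigma_{r,i}=-1$ otherwise. Then $y_{(r,i,s)}$ is the sign of the odd integer

$$2n\,\sigma_{r,i}+\sum_{j\in s}\sigma_{r+1,j}+1 . \tag{1.15}$$

Give each group a hub, with arcs of weight $1$ from all its members. Node $(r,i,s)$ receives an arc of weight $2n$ from hub $(r,i)$, and an arc of weight $1$ from hub $(r+1,j)$ for each $j\in s$. It also receives an arc of weight $p$ from a node fixed at $1$, and one of weight $16n(4n+1)/p$ from a node fixed at $0$. Every unlabeled data node then has $|v_x|\le p/(16n)$.

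1.2 At most $2n+1$ members of group $(r,i)$ have a label different from $\sigma_{r,i}$, and $pG=Cn^3/9$. By Bernstein's inequality, the sum of the observed labels in the group, divided by $pG$, is within $1/(16n)$ of $\sigma_{r,i}$, except with probability $2e^{-\Omega(Cn)}$. For large $C$ this holds in all $9n$ groups with probability at least $1-\epsilon$.

1.3 On that event each hub value, divided by $p$, is within $1/(8n)$ of the corresponding $\sigma_{r,i}$. The weighted sum arriving at an unlabeled data node, divided by $p$, is then within $1/2$ of Eq. (1.15). All decisions are therefore correct.

Call $T\subseteq V$ *separated* if any two distinct nodes of $T$ have third coordinates with $|s\setminus s'|\ge2$.

**2.** If $T$ is nonempty and separated, and $J$ is symmetric, then Eq. (1.14) gives the wrong answer for some $x\in T$ and some $y\in H$.

2.1 **Assume:** it is always right. Fix $x=(r,i,s)\in T$. Let $\alpha_j$ and $\beta_j$ be the sums of $J_{xz}$ over the nodes $z\in T$ in groups $(r+1,j)$ and $(r-1,j)$ respectively.

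2.2 Consider labelings with $u_r=\emptyset$, with $|u_{r-1}|<2n$, and with $u_{r+1}$ equal to $s$, to $s$ with one element removed, or to $s$ with one element added. By separation, every other node $(r',i',s')$ of $T$ is positive exactly when $i'\in u_{r'}$. The left hand side of Eq. (1.14) is therefore

$$b_x+\sum_{j\in u_{r+1}}\alpha_j+\sum_{j\in u_{r-1}}\beta_j .$$

Write $\xi=b_x+\sum_{j\in s}\alpha_j$. Correctness at $x$ requires

$$\xi>0,\qquad\xi+\alpha_j>0\quad(j\notin s),\qquad\xi-\alpha_j+\sum_{j'\in L}\beta_{j'}\le0\quad(j\in s,\ |L|<2n).$$

2.3 Let $\alpha_*=\min_{j\in s}\alpha_j$. These inequalities give $\alpha_*\ge\xi>0$, then $\alpha_j>-\alpha_*$ for $j\notin s$, and $\sum_{j\in L}\beta_j<\alpha_*$ whenever $|L|<2n$. The set $[3n]$ splits into two such sets $L$. Hence

$$\sum_j\alpha_j>2n\alpha_*-n\alpha_*\ge2\alpha_*>\sum_j\beta_j .$$

2.4 Let $T_r$ be the set of nodes of $T$ with first coordinate $r$. Summing the last inequality over $x\in T$ gives $\sum_rJ(T_r,T_{r+1})>\sum_rJ(T_r,T_{r-1})$. The two sides are equal by symmetry, a contradiction.

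**3.** Reciprocal methods fail when $0<l\le2^n$.

3.1 **Proof:** Let $T$ have the same distribution as $S$. For a set $T_0$ containing $x$, we have $\Pr(S=T_0\setminus\{x\})=\frac{1-p}p\Pr(T=T_0)$. The decision error on $y$ is therefore $(1-p)/l$ times the expected number of $x\in T$ at which Eq. (1.14) is wrong.

3.2 For a given $s$, there are $1+2n^2$ sets $s'$ with $|s\setminus s'|\le1$. So for large $n$, $T$ is nonempty and separated with probability at least

$$1-e^{-l}-l^2(1+2n^2)/G\ge0.6\min(1,l).$$

By step 2, the decision errors of the members of $H$ sum to at least $2^{-n-1}$. One of them is at least $2^{-10n-1}>\epsilon$. ■

## 1.7 Conclusions

We have determined, up to constants and an exponentially small term, how much the choice of graph can do for two-class CHM posteriors. One undirected graph of clusters competes, on all labelings at once, with any model or average of models, and the best attainable error is a nearest neighbour distance under a least favourable prior. For thresholded decisions, on the other hand, a directed cycle of influences can be exponentially more efficient than any reciprocal method.

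The results have limits. The constant $K$ is very large, and the proof shows that the clusters exist without finding them efficiently. The graph is built for one value of $p$. Conditionals or base classifiers that are fitted to the label values make a rule nonlinear, and are not covered. We also do not know whether the term $e^{-t}$ can be removed, or whether Theorem 1 extends to arbitrary conditional matrices on three or more classes.

## References

V.L. Alev, N. Anari, L.C. Lau, and S. Oveis Gharan. Graph clustering using effective resistance. In *ITCS*, 2018.

M.-F. Balcan and D. Sharma. Data driven semi-supervised learning. In *NeurIPS*, 2021.

P. Brändén. Hyperbolic polynomials and the Kadison-Singer problem. arXiv:1809.03255, 2018.

C.J.C. Burges and J.C. Platt. Semi-supervised learning with conditional harmonic mixing. In O. Chapelle, B. Schölkopf, and A. Zien, editors, *Semi-Supervised Learning*. MIT Press, 2006.

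N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Random spanning trees and the prediction of weighted graphs. *Journal of Machine Learning Research*, 14, 2013.

M.B. Cohen. Improved spectral sparsification and Kadison-Singer for sums of higher-rank matrices. Lecture, Banff International Research Station, 2016.

M. Ghaffari, K. Nowicki, and M. Thorup. Faster algorithms for edge connectivity via random 2-out contractions. In *SODA*, 2020.

S. Guha, A. Meyerson, and K. Munagala. Hierarchical placement and network design problems. In *FOCS*, 2000.

N.J.A. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. In *SODA*, 2014.

M. Herbster, G. Lever, and M. Pontil. Online prediction on large diameter graphs. In *NIPS*, 2008.

R. Kannan, S. Vempala, and A. Vetta. On clusterings: good, bad and spectral. *Journal of the ACM*, 51(3), 2004.

D.R. Karger and M. Minkoff. Building Steiner trees with incomplete global knowledge. In *FOCS*, 2000.

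K. Kawarabayashi and M. Thorup. Deterministic edge connectivity in near-linear time. *Journal of the ACM*, 66(1), 2019.

J. Komlós and E. Szemerédi. Topological cliques in graphs II. *Combinatorics, Probability and Computing*, 5, 1996.

L. Lamport. How to write a proof. *American Mathematical Monthly*, 102(7), 1995.

A.W. Marcus, D.A. Spielman, and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison-Singer problem. *Annals of Mathematics*, 182, 2015.

B. Nadler, N. Srebro, and X. Zhou. Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. In *NIPS*, 2009.

S. Nitzan, A. Olevskii, and A. Ulanovskii. Exponential frames on unbounded sets. *Proceedings of the American Mathematical Society*, 144, 2016.

A.M. Oberman. Fast rates for semi-supervised learning via data-augmentation graph regularization. arXiv:2607.07513, 2026.

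H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

P. Rigollet. Generalization error bounds in semi-supervised classification under the cluster assumption. *Journal of Machine Learning Research*, 8, 2007.

A. Singh, R. Nowak, and X. Zhu. Unlabeled data: now it helps, now it doesn't. In *NIPS*, 2008.

X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.
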